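# The Best Gain Decomposition in Sliding Mode Control for a Class of Affine Dynamic Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the decomposition of the nominal high-frequency gain matrix (HFGM) in the sliding mode control of Feng, Sha, Lu and He. That design needs an entrywise bound on the transformed uncertainty to have norm below one, and it searches for the decomposition numerically. We ask how much uncertainty even the best decomposition fails to certify, when an $m\times m$ HFGM is affine in a fixed number $k$ of interval parameters. The control law is first extended to decompositions with $N\ge m$ columns, and the loss is measured against the limit $N\to\infty$. As $m\to\infty$, the worst-case loss factor of square decompositions is $\Theta(\sqrt m)$ for $k\ge3$ and $m^{1/2-o(1)}$ for $k=2$. An explicit decomposition with $(1+k+\dots+k^{h-1})m$ columns loses at most $\sqrt k\,m^{1/(2h)}$. Conversely, with $\lambda m$ columns, for a fixed integer $\lambda\le k^h/(500(h+1))$, the worst-case loss is at least of order $m^{1/(2h)}$. For every $k\ge2$, the growth exponent of the loss is therefore asymptotic to $1/(2\log_k\lambda)$ as $\lambda\to\infty$.

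## I. INTRODUCTION

In an affine dynamic system, the input acts on a vector of sliding variables through the high-frequency gain matrix (HFGM). Sliding mode control (SMC) [2] drives these variables to zero despite uncertainty, and each design restricts how uncertain the HFGM may be.

Nasiri et al. [3] required every entry of the relative uncertainty to be below $1/m$, where $m$ is the number of inputs. Coutinho et al. [4] treated polytopic uncertainty by linear matrix inequalities. Feng et al. [1] wrote the nominal HFGM as $G_0=MQ$, bounded $M^{-1}\Delta G\,Q^{-1}$ entrywise by an upper bound matrix (UBM) $\bar F$, and obtained the control from a nonlinear vector equation when $\|\bar F\|<1$. The decomposition thus decides whether their method applies. They chose it by particle swarm optimization, with no guarantee on the result. This raises two questions. How good is the *global* optimum of that search? And what would be gained if $M$ had more columns than rows?

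The closest earlier work concerns the joint spectral radius (JSR). The matrix relation that defines a decomposition below also describes polyhedral Lyapunov functions [6]. Epperlein and Wirth [7] used Auerbach bases to bound all entries of a matrix set by its JSR after a similarity; for our problem, that argument gives a loss of order $m$. Blondel and Nesterov [8] approximated the JSR of $k$ matrices within $\sqrt k$ by a semidefinite lifting. Guglielmi and Protasov [9] built invariant polytopes from matrix products. Debauche et al. [10] derived upper bounds from polytopal approximation of convex bodies. Ahmadi and Jungers [11] showed that no bound on the number of facets suffices to certify all stable families. None of these results gives a lower bound on the loss that grows with $m$ for a fixed number of matrices and $O(m)$ columns.

In this paper, such lower bounds are proved, together with a construction that attains their order, for an HFGM that is affine in $k$ interval parameters. With three parameters, the best square decomposition can already lose a factor of order $\sqrt m$. Extra columns reduce the exponent, and its optimal rate of decrease is determined. The lower bounds allow arbitrarily ill-conditioned $M$, which is the main difficulty. They concern this design condition, not stabilizability by other controllers.

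The construction combines ideas from [8] and [9]. The lower bounds adapt three further ideas: counting against all bases of a random space, as in the work of Gluskin and Szarek [13]; comparing many inequivalent quantum expanders, as in Pisier [14]; and rescaling to an isotropic position, as in Forster [15].

Section II states the problem. Section III gives the control law, the bounds and the calculation process. Section IV works out an example, and Section V concludes. The lemmas are proved in the Appendices.

*Notation.* We write $[k]=\{1,\dots,k\}$. Absolute values and the relation $\le$ are entrywise. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $M^+$ denote the Euclidean or spectral norm, the Frobenius norm, the spectral radius and the pseudoinverse. For a tuple $D=(D_1,\dots,D_k)$, put $\|D\|_F^2=\sum_l\|D_l\|_F^2$. For a word $w=(l_1,\dots,l_h)\in[k]^h$, put $D_w=D_{l_1}\cdots D_{l_h}$, with $D_\emptyset=I$. The diagonal matrix of the signs of a vector $v$ is $S(v)$, with $\operatorname{sign}0=1$. The letter $C$ denotes absolute constants.

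## II. PREREQUISITE KNOWLEDGE

The sliding variables $s\in\mathbb R^m$ of an affine system with state $x$ and input $u\in\mathbb R^m$ obey
$$\dot s=f_0(x,t)+\Delta f(x,t)+G(x,t)u,\tag{1}$$
where $\Delta f$ includes the disturbance.

**Assumption 1.** *The vectors $f_0$ and $\bar f$ are known and locally bounded, and $|\Delta f|\le\bar f$.*

**Assumption 2.** *The HFGM is $G=G_0+\sum_{l=1}^k\theta_l(x,t)G_l$. The matrices $G_0,\dots,G_k$ are known and constant, $G_0$ is nonsingular, and the unknown parameters satisfy $|\theta_l|\le1$.*

Let $D_l=G_lG_0^{-1}$. If $G_0=MQ$, the transformed uncertainty of [1] is $\sum_l\theta_lM^{-1}D_lM$, and its smallest UBM is $\sum_l|M^{-1}D_lM|$. This is the case $N=m$ of the following definition.

**Definition 1.** *A decomposition of order $N$ consists of a matrix $M\in\mathbb R^{m\times N}$ of rank $m$ and matrices $F_l\in\mathbb R^{N\times N}$ such that*
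$$D_lM=MF_l,\qquad l\in[k].\tag{2}$$
*Its UBM is $\bar F=\sum_l|F_l|$. The infimum of $\rho(\bar F)$ over all such decompositions is $\beta_N(D)$.*

By Lemma 1 below, minimizing $\|\bar F\|$ gives the same infimum. Hence $\beta_m$ is the optimal value of the search in [1].

Appending a zero column to $M$ shows that $\beta_N$ is nonincreasing in $N$. Let $\beta_\infty$ be its limit.

**Definition 2.** *For an integer $\lambda\ge1$, called the redundancy, the loss $\Lambda_{k,\lambda}(m)$ is the least constant such that*
$$\beta_{\lambda m}(D)\le\Lambda_{k,\lambda}(m)\,\beta_\infty(D)$$
*for all $k$-tuples $D$ of real $m\times m$ matrices.*

In all asymptotic statements about $m$, the numbers $k$, $\lambda$ and $h$ are fixed.

## III. THE BEST DECOMPOSITION

### A. Basic theories

The control law of [1] and its Lyapunov argument extend to every order. Given a decomposition and $\kappa>0$, put $v=M^Ts$ and $u=G_0^{-1}M\hat u$, where $\hat u\in\mathbb R^N$ solves
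$$\hat u+S(v)\bar F|\hat u|=u_c,\qquad u_c=-M^+\big(f_0+S(s)\bar f+\kappa s\big).\tag{3}$$
Solvability of such equations under a spectral radius condition is classical [5].

**Theorem 1.** *Under Assumptions 1 and 2, if $\rho(\bar F)<1$, then (3) has a unique solution, and the closed loop satisfies $s^T\dot s\le-\kappa\|s\|^2$.*

**Proof.** Choose $\gamma<1$ and a positive vector $z$ with $\bar Fz\le\gamma z$. The map $y\mapsto u_c-S(v)\bar F|y|$ is a contraction in the norm $\max_i|y_i|/z_i$, so it has a unique fixed point.

By (2), $Gu=M(I+F)\hat u$, where $F=\sum_l\theta_lF_l$ and $|F|\le\bar F$. Since $MM^+=I$,
$$s^T\dot s=\big(s^T\Delta f-|s|^T\bar f\big)+\big(v^TF\hat u-|v|^T\bar F|\hat u|\big)-\kappa\|s\|^2 .$$
Both brackets are nonpositive. The inequality survives limits and convex combinations, so it also holds along Filippov solutions. □

Since $\beta_N(aD)=a\beta_N(D)$, order $N$ certifies the parameter box $|\theta_l|\le a$ exactly when $a\beta_N<1$. The loss is therefore a ratio of certified uncertainty margins.

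**Theorem 2.** *For every $D$,*
$$\beta_\infty(D)=\lim_{h\to\infty}\Big(\sum_{w\in[k]^h}\|D_w\|\Big)^{1/h}.\tag{4}$$
*Moreover, if $h\ge1$ and $\lambda\ge1+k+\dots+k^{h-1}$, then*
$$\Lambda_{k,\lambda}(m)\le\sqrt k\,m^{1/(2h)}.\tag{5}$$

The limit in (4) is, up to normalization, the 1-radius of $D$ [12].

**Proof.** The limit exists by submultiplicativity; call it $r_1$. Every decomposition satisfies $D_w=MF_wM^+$ and $\sum_{w\in[k]^h}|F_w|\le\bar F^h$. Hence $r_1\le\rho(\bar F)$, and so $r_1\le\beta_\infty$.

For a nonsingular $T$, let $B_l=T^{-1}D_lT$. Define the *tree decomposition* of depth $h$ as follows. The columns of $M$ are the vectors $TB_we_j$, indexed by pairs $(w,j)$, where $j\in[m]$ and $w$ has length less than $h$. On the coordinate vectors of $\mathbb R^N$, set
$$F_le_{(w,j)}=\begin{cases}e_{(lw,j)},&w\text{ has length less than }h-1,\\[2pt] \sum_i[B_{lw}]_{ij}\,e_{(\emptyset,i)},&w\text{ has length }h-1.\end{cases}\tag{6}$$
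Then (2) holds with $N=(1+k+\dots+k^{h-1})m$. When the indices are grouped by word length, $\bar F$ is block cyclic. Multiplying its blocks around the cycle gives
$$\rho(\bar F)^h=\rho\Big(\sum_{w\in[k]^h}|B_w|\Big).\tag{7}$$
For $T=I$, the right side is at most $\sqrt m\sum_w\|D_w\|$. Letting $h\to\infty$ proves (4).

Next let $r_2=\rho(\sum_lD_l\otimes D_l)^{1/2}$. Since $\|\sum_wD_w\otimes D_w\|\le(\sum_w\|D_w\|)^2$, we have $r_2\le r_1$. For $r>r_2$, the Neumann series gives a positive definite solution of
$$P=I+r^{-2}\sum_lD_l^TPD_l.\tag{8}$$
Take $T=P^{-1/2}$. Then $\sum_lB_l^TB_l\preceq r^2I$, so $\sum_{w\in[k]^h}\|B_we_j\|^2\le r^{2h}$. By the Cauchy–Schwarz inequality, every column sum of $\sum_w|B_w|$ is at most $\sqrt{mk^h}\,r^h$. Use (7) and let $r$ decrease to $r_2$. □

### B. The limit of square decompositions

Two lemmas are needed. The first reduces the matrices $F_l$ to a finite list, up to a small error.

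**Lemma 1.** *Let $L>0$ and let $J\ge1$ be an integer. There is a set $\mathcal R$ of at most $\binom{2kN^2+J}{J}$ tuples of $N\times N$ matrices with the following property. Every $D$ with $\beta_N(D)<L$ has a decomposition of order $N$ such that, for some $R\in\mathcal R$,*
$$\|F_l\|\le\|\bar F\|<L,\qquad\|(F_l-R_l)_{l\in[k]}\|_F\le LN/\sqrt J.\tag{9}$$

**Proof.** See Appendix A.

The matrix $M$ has no such discretization, because its condition number is unrestricted. It is handled by counting dimensions.

**Lemma 2.** *Let $\mathcal V\subset\mathbb R^q$ be a real algebraic set of dimension at most $\nu$, defined by polynomials of degree at most four. Let $\mathcal Z$ be its projection on the first $p$ coordinates. If $X$ is uniform on $[-1,1]^p$ and $0<\epsilon\le1$, then*
$$\Pr\{\|X-z\|\le\epsilon\sqrt p\ \text{ for some }z\in\mathcal Z\}\le C^q\epsilon^{p-\nu}.$$

**Proof.** See Appendix B.

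**Theorem 3.** *Let all entries of $D_1,\dots,D_k$ be independent and uniform on $[-1,1]$. With probability tending to one as $m\to\infty$, we have $\beta_\infty(D)\le Ck\sqrt m$ and the following bounds.*

*(a) If $k>2\lambda$, then $\beta_{\lambda m}(D)\ge\epsilon km$, where $\epsilon>0$ depends only on $k$ and $\lambda$. For $\lambda=1$, it is an absolute constant.*

*(b) If $k=2$, then $\beta_m(D)\ge m\,e^{-C\sqrt{\ln m}}$.*

*Consequently, $\Lambda_{k,\lambda}(m)=\Theta(\sqrt m)$ for $k>2\lambda$, and $\Lambda_{2,1}(m)=m^{1/2-o(1)}$.*

**Proof.** By (4), $\beta_\infty\le\sum_l\|D_l\|$. With probability tending to one, each $\|D_l\|$ is at most $C\sqrt m$ [17, Theorem 4.4.5]. The last sentence of the theorem thus follows from (a), (b) and (5) with $h=1$.

Put $N=\lambda m$, $p=km^2$, $L=\epsilon km$ and $J=kN^2$. Suppose that $\beta_N(D)<L$. Lemma 1 gives a decomposition with
$$F_l=R_l+E_l,\qquad\|E\|_F\le\epsilon\sqrt p,$$
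where $R$ belongs to a fixed set of at most $8^{kN^2}$ tuples.

Write $M=U\Sigma V$, where $U$ is orthogonal, $VV^T=I_m$, and $\Sigma$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_m>0$. Then
$$U^TD_lU=\Sigma VR_lV^T\Sigma^{-1}+\Sigma VE_lV^T\Sigma^{-1}.\tag{10}$$
Let $1\le W\le1/\epsilon$, and let $\mathcal J\subset[m]^2$ contain all pairs $(i,j)$ with $\sigma_i>W\sigma_j$. Outside $\mathcal J$, conjugation by $\Sigma$ enlarges an entry by at most $W$. So the parts of the last terms of (10) lying outside $\mathcal J$ have total Frobenius norm at most $W\epsilon\sqrt p$.

It follows that $D$ is within $W\epsilon\sqrt p$ of a tuple $Z$ satisfying
$$U^TZ_lU=\Sigma VR_lV^T\Sigma'+T_l,\qquad U^TU=VV^T=\Sigma\Sigma'=I_m,\tag{11}$$
where $\Sigma,\Sigma'$ are diagonal and each $T_l$ is supported on $\mathcal J$.

Fix $R$ and $\mathcal J$, and treat all other matrices in (11) as variables. There are at most $6kN^2$ variables, and the equations have degree at most four. The choices of $(U,\Sigma,V)$ have dimension
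$$\tfrac12m(m-1)+m+\big(mN-\tfrac12m(m+1)\big)=mN .$$
Together with the $T_l$, they determine the remaining variables. The solution set therefore has dimension $mN+k|\mathcal J|$. By Lemma 2 and a union bound over $R$, the probability that this situation occurs with a given $\mathcal J$ is at most
$$C^{kN^2}(W\epsilon)^{\,km^2-mN-k|\mathcal J|}.\tag{12}$$

**Proof of (a)**

Take $W=1$ and $\mathcal J=\{(i,j):i<j\}$, which is admissible for every $M$. The exponent in (12) is at least $(k/2-\lambda)m^2$. A small constant $\epsilon$ makes (12) at most $e^{-m^2}$. If $\lambda=1$ and $k\ge3$, then (12) is at most $(C\epsilon^{1/6})^{km^2}$, so $\epsilon$ can be chosen independently of $k$.

**Proof of (b)**

Now $k=2$ and $N=m$, and the preceding count is too weak. We first show that many singular values of $M$ lie within a polynomial ratio of each other.

Let $b=\lceil0.45m\rceil$ and suppose that $\sigma_b>m^2\sigma_{m-b+1}$. We have $U^TD_lU=\Sigma VF_lV^T\Sigma^{-1}$ and $\|F_l\|\le2m$. So the lower left $b\times b$ corners of these two matrices have total Frobenius norm at most $2\sqrt{2/m}$, which is at most $\sqrt p/m$ for $m\ge4$.

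Thus $D$ is within $\sqrt p/m$ of a pair $Z$ with $\Pi'Z_l\Pi=0$, where $\Pi,\Pi'$ are symmetric idempotents of trace $b$ and $\Pi\Pi'=0$. These conditions define an algebraic set in $4m^2$ variables by equations of degree at most three. Its dimension is
$$b(m-b)+b(m-2b)+2(m^2-b^2)=p-b(5b-2m)\le p-m^2/10 .$$
By Lemma 2, this case has probability at most $C^{m^2}m^{-m^2/10}$, which tends to zero.

In the remaining case, at least $m/10$ singular values lie in an interval whose endpoints have ratio at most $m^2$. Put
$$W=e^{A\sqrt{\ln m}},\qquad\epsilon=W^{-2},\qquad\mathcal J=\{(i,j):\sigma_i>W\sigma_j\}.$$
The exponent in (12) is $m^2-2|\mathcal J|$. This is the number of ordered pairs with $W^{-1}\le\sigma_i/\sigma_j\le W$.

For large $m$, split the interval into at most $3\ln m/\ln W$ pieces of ratio at most $W$. Counting pairs in the same piece and using the Cauchy–Schwarz inequality gives
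$$m^2-2|\mathcal J|\ge\frac{m^2\ln W}{300\ln m}.$$
There are at most $2^{m^2}$ sets $\mathcal J$. By (12), this case has probability at most $C^{m^2}e^{-A^2m^2/300}$, which tends to zero for a large absolute constant $A$. Hence $\beta_m\ge2m/W^2$ with probability tending to one. □

**Remark 1.** For these random tuples, the choice $M=I$ already gives $\|\bar F\|\le km$. For $k\ge3$, no search over square decompositions improves on it by more than an absolute factor, with probability tending to one. Yet $(k+1)m$ columns improve on every square decomposition by a factor of order at least $m^{1/4}$. One parameter behaves differently: the real Jordan form gives $\Lambda_{1,1}(m)\le\sqrt2$.

### C. The limit of redundant decompositions

For $\lambda>k$, the matrix $M$ has more entries than $D$, and the dimension count gives nothing. We argue differently. If most tuples had good decompositions, many unrelated tuples would share nearly the same $F_l$. Their direct sum would then have a small, nearly invariant subspace, which the next lemma excludes.

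For $n$ tuples $U^1,\dots,U^n\in\mathrm U(d)^k$ of unitary matrices, write $\mathbf U_w=\operatorname{diag}(U^1_w,\dots,U^n_w)$.

**Definition 3.** *The family $(U^1,\dots,U^n)$ is spreading if*
$$\max_{w\in[k]^h}\|\Pi\,\mathbf U_wV\|_F\ge\sqrt d/32$$
*whenever*

- *$\Pi$ is an orthogonal projection on $\mathbb C^{nd}$ of rank at least $nd/2$, and*
- *$V$ has $nd$ rows, $\|V\|\le1$, and each of its $n$ blocks of $d$ rows has squared Frobenius norm $d/(8n)$.*

**Lemma 3.** *Let $n=9\lambda$ and $k^h\ge500(h+1)\lambda$. There is $c_1>0$ such that, for large $d$, independent Haar-distributed unitaries form a spreading family with probability at least $1-e^{-c_1d^2}$.*

**Proof.** See Appendix C.

The next lemma removes the dependence on conditioning.

**Lemma 4.** *Let $M_1,\dots,M_n\in\mathbb C^{d\times N}$ have rank $d$. After multiplying them by suitable positive scalars, the matrix $H=I+\sum_aM_a^*M_a$ satisfies*
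$$\operatorname{tr}(M_aH^{-1}M_a^*)=\frac d{8n},\qquad a\in[n].$$

**Proof.** See Appendix D.

**Theorem 4.** *Let $h\ge1$ and $k^h\ge500(h+1)\lambda$. There is $c=c(k,\lambda,h)>0$ such that, for every large $m$, some $k$-tuple $D$ of orthogonal $m\times m$ matrices satisfies*
$$\beta_\infty(D)=k,\qquad\beta_{\lambda m}(D)\ge c\,m^{1/(2h)}.$$

**Proof.** Let $d=\lfloor m/2\rfloor$, $N=\lambda m$ and $n=9\lambda$. Then $N\le nd/4$ for $d\ge4$.

For $U\in\mathrm U(d)^k$, let $D(U)$ act as $U$ on $\mathbb R^{2d}=\mathbb C^d$, and as the identity on the remaining coordinate if $m$ is odd. These matrices are orthogonal, so $\beta_\infty=k$ by (4). Any decomposition of $D(U)$, with its columns projected to $\mathbb C^d$, gives a complex $d\times N$ matrix $M$ of rank $d$ with $U_lM=MF_l$.

Apply Lemma 1 with $L=c\,m^{1/(2h)}$ and $J=\lceil\tau m^2\rceil$. Then $|\mathcal R|\le(e+2ek\lambda^2/\tau)^J$. Fix $\tau>0$, independently of $c$, so small that for large $m$
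$$|\mathcal R|\le e^{c_1d^2/(2n)}.\tag{13}$$
Let $\mathcal C_R$ be the set of $U$ for which $D(U)$ has a decomposition satisfying (9) with the given $R$. It is semialgebraic, hence measurable. We claim that, for small $c$, no family in $\mathcal C_R^n$ is spreading.

Take $U^1,\dots,U^n\in\mathcal C_R$, with matrices $M_a$ and $F^a_l$. By (9), $\|F_l^a-F_l^1\|_F\le2\lambda L/\sqrt\tau$. Telescoping gives
$$\|F^a_w-F^1_w\|_F\le2h\lambda\,\tau^{-1/2}L^h,\qquad w\in[k]^h.\tag{14}$$

Rescale the $M_a$ as in Lemma 4, which preserves $U_l^aM_a=M_aF_l^a$. Stack them into an $nd\times N$ matrix $\mathbf M$. Then $H=I+\mathbf M^*\mathbf M$, and $V=\mathbf MH^{-1/2}$ meets the conditions of Definition 3.

The singular values of $\mathbf M$ satisfy $\sum_i\sigma_i^2/(1+\sigma_i^2)=d/8$, so at most $d/4$ of them exceed one. The same holds for each $M_a$, because $M_a^*M_a\preceq\mathbf M^*\mathbf M$.

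Let $Y_a\subset\mathbb C^d$ be spanned by the left singular vectors of $M_a$ whose singular values exceed one. Let $\Pi$ be the orthogonal projection onto the complement of
$$\operatorname{range}\mathbf M+(Y_1\oplus\dots\oplus Y_n).$$
This subspace has dimension at most $N+nd/4\le nd/2$, so $\Pi$ also meets the conditions of Definition 3.

The matrix $\mathbf U_w\mathbf M-\mathbf MF^1_w$ has blocks $M_a(F_w^a-F_w^1)$. The projection $\Pi$ annihilates $\mathbf M$ and every $Y_a$. Once its component in $Y_a$ is removed, $M_a$ has norm at most one. Since $\|H^{-1/2}\|\le1$, inequality (14) gives
$$\|\Pi\,\mathbf U_wV\|_F\le\Big(\sum_a\|F_w^a-F_w^1\|_F^2\Big)^{1/2}\le2h\lambda\sqrt{n/\tau}\;c^h\sqrt m$$
for all $w\in[k]^h$. For small $c$ this is less than $\sqrt d/32$, which proves the claim.

By Lemma 3, each $\mathcal C_R$ therefore has Haar measure at most $e^{-c_1d^2/n}$. By (13), the measure of their union tends to zero. Every $U$ outside the union has $\beta_N(D(U))\ge L$. □

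**Corollary 1.** *(a) If $1+k+\dots+k^{h-1}\le\lambda\le k^h/(500(h+1))$, then*
$$\Lambda_{k,\lambda}(m)=\Theta\big(m^{1/(2h)}\big).$$
*This range of $\lambda$ is nonempty whenever $k\ge1000(h+1)$.*

*(b) For every fixed $k\ge2$, the lower and upper limits of $\ln\Lambda_{k,\lambda}(m)/\ln m$ as $m\to\infty$ are positive for every $\lambda$. Both equal*
$$\frac{1+o(1)}{2\log_k\lambda}\qquad\text{as }\lambda\to\infty.$$

**Proof.** Part (a) combines Theorems 2 and 4 with the inequality $1+k+\dots+k^{h-1}\le2k^{h-1}$. For (b), use Theorem 4 with the least admissible $h$, which exists for every $\lambda$ and equals $\log_k\lambda+O(\log\log\lambda)$. For $\lambda\ge k$, use Theorem 2 with $h=\lfloor\log_k\lambda\rfloor$. □

**Remark 2.** The same orders hold for polytopic Lyapunov functions. Let $\gamma_N$ be the infimum of those $\gamma$ for which some full-dimensional symmetric polytope $\mathcal P$ with at most $2N$ vertices satisfies $D_l\mathcal P\subset\gamma\mathcal P$ for all $l$. Taking one vertex from each opposite pair as a column of $M$ gives $\beta_N\le k\gamma_N$. Rescaling the columns of $M$ so that the largest column sum of $\bar F$ approaches $\rho(\bar F)$ gives $\gamma_N\le\beta_N$. By (4), the JSR $\hat\rho$ satisfies $\hat\rho\le\beta_\infty\le k\hat\rho$. Hence the worst ratio $\gamma_{\lambda m}/\hat\rho$ is within a factor $k$ of $\Lambda_{k,\lambda}(m)$.

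### D. Calculation of the control law

The tree decomposition needs no nonconvex search, and (3) needs no enumeration of signs. The first two steps are done offline.

Step 1: Choose $r>r_2$ and solve the linear equation (8).

Step 2: Form (6) with $T=P^{-1/2}$, increasing $h$ until (7) is below one. By (4), this ends exactly when $\beta_\infty<1$.

Step 3: Compute $v=M^Ts$ and $u_c$.

Step 4: Iterate $\hat u\leftarrow u_c-S(v)\bar F|\hat u|$. The iteration converges geometrically and costs $O(mN)$ operations per step.

Step 5: Apply $u=G_0^{-1}M\hat u$.

## IV. AN EXAMPLE

Redundancy can already help with two inputs. Let $G=I+\theta D_1$, where
$$D_1=\frac a{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad a>0.$$
Every matrix $F$ similar to $D_1$ has trace $\sqrt2a$ and determinant $a^2$. Hence $|F_{12}F_{21}|\ge a^2/2$, and
$$\rho(|F|)\ge\tfrac12\big(|F_{11}|+|F_{22}|\big)+\sqrt{|F_{12}F_{21}|}\ge\sqrt2a .$$
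Equality holds for $M=I$. So square decompositions certify exactly the range $a<1/\sqrt2$.

The tree decomposition of depth two is
$$M=\begin{bmatrix}I&D_1\end{bmatrix},\qquad F_1=\begin{bmatrix}0&D_1^2\\I&0\end{bmatrix},\qquad D_1^2=a^2\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
It has $\rho(\bar F)=a=\beta_\infty$. With the same two physical inputs, it certifies every $a<1$.

## V. CONCLUSION

For an HFGM that is affine in a fixed number $k\ge3$ of interval parameters, the best square decomposition loses a factor of order $\sqrt m$ in the worst case. The same control law accepts redundant decompositions. For every $k\ge2$, the tree decomposition reduces the exponent of the loss at the asymptotically optimal rate, and no fixed redundancy makes the loss bounded.

Two gaps remain. For square decompositions with $k=2$, the bounds differ by a factor $e^{O(\sqrt{\ln m})}$. For pairs $(k,\lambda)$ with $k\ge2$ outside the ranges of Theorem 3 and Corollary 1(a), the exponent is bounded on both sides but is not determined exactly.

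## APPENDIX A

**Proof of Lemma 1**

Take a decomposition with $\rho(\bar F)<L$, and a strictly positive matrix $B\ge\bar F$ with $\rho(B)<L$. Let $x,y$ be right and left Perron vectors of $B$, and put $T=\operatorname{diag}(\sqrt{x_i/y_i})$. The vector $(\sqrt{x_iy_i})_i$ is both a right and a left Perron vector of $T^{-1}BT$. Hence $\|T^{-1}BT\|=\rho(B)$.

Replace $M$ by $MT$ and $F_l$ by $T^{-1}F_lT$. Then $\|F_l\|\le\|\bar F\|<L$. The absolute values of all entries of all $F_l$ sum to $\mathbf 1^T\bar F\mathbf 1\le LN$.

Round each entry toward zero to a multiple of $\delta=LN/J$, obtaining $R$. Each error is at most $\delta$ and at most the modulus of the entry. So the squared errors sum to at most $\delta LN=L^2N^2/J$.

The positive and negative parts of $R/\delta$ form $2kN^2$ nonnegative integers with sum at most $J$. There are $\binom{2kN^2+J}J$ such lists. □

## APPENDIX B

**Proof of Lemma 2**

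We use the following theorem of Basu, Pollack and Roy [16]. Let a real algebraic set in $\mathbb R^q$ have dimension at most $\nu$ and be defined by polynomials of degree at most $g$. Then $\ell$ further polynomials of degree at most $g$ realize at most
$$g(2g-1)^{q-1}\sum_{j=0}^{\nu}4^j\binom\ell j$$
sign patterns on it.

Apply this with $g=4$ to the polynomials $z_i-j\epsilon$, for $i\in[p]$ and integers $|j|\le1/\epsilon$. Here $\ell\le3p/\epsilon$, so
$$\sum_{j\le\nu}4^j\binom\ell j\le\epsilon^{-\nu}(1+4\epsilon)^\ell\le\epsilon^{-\nu}e^{12p}.$$
Since $p\le q$, there are at most $C^q\epsilon^{-\nu}$ patterns.

Clip each coordinate of $z\in\mathcal Z$ to $[-1,1]$. This does not increase its distance to $X$. After clipping, two points with the same pattern differ by at most $\epsilon$ in each coordinate. The event is therefore covered by $C^q\epsilon^{-\nu}$ Euclidean balls of radius $2\epsilon\sqrt p$. Each has probability at most $(\sqrt{2\pi e}\,\epsilon)^p$. □

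## APPENDIX C

**Proof of Lemma 3**

Let $x_1,\dots,x_k$ be the generators of the free group, acting in its regular representation. Let $U_1,\dots,U_k$ be independent Haar unitaries of size $d$. All sums below run over $w\in[k]^h$. We use four known facts.

1. Almost surely, the norm of the map $X\mapsto\sum_wU_wXU_w^*$ on traceless matrices, with the Frobenius norm, tends to $\|\sum_wx_w\|$ as $d\to\infty$ [18, Theorem 1.1].
2. For any deterministic sequence of $d\times d$ coefficients $A_w$, almost surely $\|\sum_wA_w\otimes U_w\|=(1+o(1))\|\sum_wA_w\otimes x_w\|$ [18, Theorem 1.4].
3. We have $\|\sum_wx_w\|\le\sqrt{e(h+1)k^h}$ [19].
4. Every 1-Lipschitz function $\psi$ on a product of copies of $\mathrm U(d)$, with the Frobenius metric, satisfies $\Pr\{\psi\ge\mathbb E\psi+y\}\le e^{-dy^2/12}$ for $y>0$ [20, Corollary 17].

Define $\Phi(K)=k^{-h}\sum_w\mathbf U_wK\mathbf U_w^*$ and $\eta^2=3(h+1)/k^h$. Call a family *mixing* if $\|\Phi(K)\|_F\le\eta\|K\|_F$ for all $K$ whose $n$ diagonal blocks are traceless.

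The map $\Phi$ acts separately on each $d\times d$ block. On diagonal blocks, use facts 1 and 3. On the block $(a,b)$ with $a\ne b$, condition on $U^b$ and use fact 2 with $A_w=\overline{U^b_w}$. Fell's absorption principle gives $\|\sum_w\overline{U_w^b}\otimes x_w\|=\|\sum_wx_w\|$, so fact 3 applies again. Since $n$ is fixed and $e<3$, a random family is mixing with probability tending to one.

Take a mixing family, and let $\Pi$ and $V$ be as in Definition 3. Write $VV^*=I/(8n)+K$. The diagonal blocks of $K$ are traceless, and
$$\|K\|_F^2\le\|VV^*\|_F^2\le\operatorname{tr}VV^*=d/8 .$$
With $r=\operatorname{rank}\Pi\ge nd/2$, we obtain
$$k^{-h}\sum_w\|\Pi\,\mathbf U_wV\|_F^2=\operatorname{tr}\big(\Pi\,\Phi(VV^*)\big)\ge\frac r{8n}-\eta\sqrt{\frac{rd}8}\ge\frac d{16}\Big(1-\sqrt{16n\eta^2}\Big).$$
By hypothesis, $16n\eta^2\le432/500<(15/16)^2$. Hence some word satisfies $\|\Pi\,\mathbf U_wV\|_F\ge\sqrt d/16$.

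Moving the family a distance $\delta$ changes each $\mathbf U_w$ by at most $h\delta$ in Frobenius norm. So every family within distance $\sqrt d/(32h)$ of a mixing family is spreading.

Let $\psi$ be the distance to the closed set of mixing families. For large $d$, it vanishes with probability at least $1/2$. Fact 4 applied to $-\psi$ then gives $\mathbb E\psi\le3$. Applying fact 4 to $\psi$ with $y=\sqrt d/(64h)$ gives, for large $d$,
$$\Pr\{\psi>\sqrt d/(32h)\}\le e^{-d^2/(12\cdot64^2h^2)}.$$
□

## APPENDIX D

**Proof of Lemma 4**

For $z\in\mathbb R^n$, let
$$\phi(z)=\ln\det\Big(I+\sum_ae^{z_a}M_a^*M_a\Big)-\frac d{8n}\sum_az_a .$$
The first term is nonnegative. It is also at least $dz_a+\ln\det(M_aM_a^*)$ for every $a$. With $\mu=\max(0,z_1,\dots,z_n)$, it follows that
$$\phi(z)\ge\frac{7d}8\,\mu+\frac d{8n}\sum_a(\mu-z_a)-\text{const}.$$
Thus $\phi(z)\to\infty$ as $\|z\|\to\infty$, and $\phi$ has a minimizer $z$. Replace each $M_a$ by $e^{z_a/2}M_a$. The equations $\partial\phi/\partial z_a=0$ are then the required identities. □
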